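# A SHORT PROOF OF THE CONVERGENCE RATES OF MOLLIFIER DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence rate obtained by Hohage, Maréchal, Simar, and Vanhems (2024) for density deconvolution by mollification in $\mathbb R^d$, with a known error law. We write the estimator in deconvolution kernel form and bound its kernel by two inequalities that hold at all frequencies. The bias and the variance then take one integral each. Suppose that the error characteristic function decays like $|\xi|^{-a}$, and that the mollifier is square integrable of order $s$, with a radially nonincreasing Fourier transform. If $4s>d-2a$ and the density has Besov smoothness $0<u\le s+a$, a suitable parameter gives a mean integrated squared error $O(n^{-u/(u+a+d/2)})$. The original statement also allows $4s=d-2a$. We show that it is false there, by exactly a factor of order $\ln n$. Under exponential decay, we obtain the logarithmic rate on Besov spaces for the parameters $\beta=n^{-b}$ with $0<b<1/(2s)$. The risk diverges for $b>1/(2s)$, a range that contains the choice originally proposed.

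## 1. INTRODUCTION

Estimating a density from observations contaminated by additive noise is an ill-posed problem. Its standard treatment uses deconvolution kernels (Carroll and Hall, 1988; Stefanski and Carroll, 1990), and its minimax rates are well understood (Fan, 1991; Comte and Lacour, 2013). Variational mollification is an alternative that originates in image processing (Lannes, Roques, and Casanove, 1987). Its consistency and its rates under deterministic noise were studied by Alibaud, Maréchal, and Saesor (2009) and Simo Tao Lee (2020), respectively.

Hohage, Maréchal, Simar, and Vanhems (2024), hereafter HMSV, brought the method to density estimation. Their main result, Theorem 16, states that it reaches the minimax rate for ordinary smooth errors. Their Theorem 19 is the counterpart for supersmooth errors. Karamehmedović, Maréchal, and Petrov (2026), hereafter KMP, gave a more direct analysis of the same filter on the circle, with deterministic noise. Their work is the closest to ours. It treats the bias by a dyadic decomposition, leaves out the endpoint smoothness, and does not estimate a variance.

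In this paper, we derive the main theorem of HMSV from one pointwise lemma. The lemma says that the estimator behaves like a deconvolution kernel estimator of order $s+a$ and bandwidth $\beta^{s/(s+a)}$. The complete proof consists of the formulas of Section 2.2 and statements 3–6. It needs no analysis beyond the theorems of Plancherel and Tonelli. We prove risk bounds for this estimator only. The minimax lower bounds, which HMSV also take from the literature, are not reproved.

Two statements of HMSV cannot be proved as printed, and we correct them.

- Their Theorem 16 assumes $4s\ge d-2a$. We prove it whenever the inequality is strict. In the case of equality it is false, and Proposition 7 gives the exact order of the risk for the prescribed parameter.
- Their Theorem 19 takes $s>1/2$ and $\beta=1/n$. The risk then tends to infinity (Proposition 10). The announced rate holds for every $s>0$ if $\beta=n^{-b}$ with $0<b<1/(2s)$ (Theorem 9).

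Section 2 fixes the model and the estimator, and Section 3 establishes the rates. Section 4 compares the argument with the earlier ones, and Section 5 concludes. The appendix proves three complements, none of which is used in the proof of the main theorem.

## 2. SETTING AND THE MOLLIFICATION ESTIMATOR

### 2.1. The Model

Let $Y=X+\varepsilon$ in $\mathbb R^d$. The following conditions are in force throughout.

(A1) $X$ and $\varepsilon$ are independent, with densities $f$ and $\gamma$, and $\gamma$ is known.

(A2) $f\in L^2(\mathbb R^d)$.

(A3) The data $Y_1,\dots,Y_n$ are independent copies of $Y$.

We write $\hat f(\xi)=\int e^{-2i\pi\langle x,\xi\rangle}f(x)\,dx$, $\langle\xi\rangle=1+|\xi|$, and $\|\cdot\|$ for the $L^2$-norm. The density $g$ of $Y$ satisfies $\hat g=\hat\gamma\hat f$. Its empirical counterpart
$$\hat g_n(\xi)=\frac1n\sum_{j=1}^n e^{-2i\pi\langle\xi,Y_j\rangle}$$
has mean $\hat g(\xi)$ and variance $(1-|\hat g(\xi)|^2)/n$. In both settings considered below, $\hat\gamma$ has no zeros.

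The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of $f$, $n$, $\beta$, and $\xi$. We write $A\asymp B$ if also $B\lesssim A$.

### 2.2. Mollification in Kernel Form

**Assumption 1.** The mollifier has Fourier transform $\Phi(|\xi|)$, where $\Phi:[0,\infty)\to[0,1]$ is nonincreasing. For some $s>0$ and $C_\Phi\ge1$,
$$C_\Phi^{-1}t^s\le 1-\Phi(t)\le C_\Phi t^s\qquad(0\le t\le1),\tag{1a}$$
$$\int_0^\infty\Phi(t)^2t^{d-1}\,dt<\infty.\tag{1b}$$

This is implied by Assumption 8 of HMSV, since a decreasing function satisfying (1b) is nonnegative. Their conditions (8a) and (8c) and the differentiability of $\Phi$ are not needed. Note that the upper bound in (1a) also holds for $t\ge1$, and that $1-\Phi(t)\ge C_\Phi^{-1}$ there.

For $0<\beta\le1$, define the following functions of $\xi$, all with values in $[0,1]$:
$$p=1-\Phi(\beta|\xi|),\qquad q=|\hat\gamma(\xi)|,\qquad K=\frac{(1-p)\,q^2}{q^2+p^2}.\tag{2}$$
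The estimator $f_{\beta,n}$ of HMSV, their equation (7), is given by
$$\hat f_{\beta,n}=\frac{(1-p)\,\overline{\hat\gamma}}{q^2+p^2}\,\hat g_n=\frac{K}{\hat\gamma}\,\hat g_n .$$
It belongs to $L^2$, because $K/q$ is locally bounded and is at most $C_\Phi^2\Phi(\beta|\xi|)$ for $|\xi|\ge1/\beta$. The theorems of Plancherel and Tonelli give
$$\mathrm E\|f_{\beta,n}-f\|^2=\|(1-K)\hat f\|^2+V,\qquad V:=\frac1n\int\frac{K^2}{q^2}\,(1-|\hat g|^2)\,d\xi .\tag{3}$$
Finally, $q\le1$ and $q^2+p^2\ge2pq$ yield, at every frequency,
$$1-K=p+\frac{(1-p)\,p^2}{q^2+p^2}\le\frac{2p}{q}\lesssim\frac{(\beta|\xi|)^s}{q}.\tag{4}$$

## 3. CONVERGENCE ANALYSIS

### 3.1. Smoothness Classes

**Definition 2.** For $u>0$, the Besov–Nikolskiĭ space $B^u_{2,\infty}$ and the Sobolev space $H^u$ consist of the functions $f\in L^2(\mathbb R^d)$ for which, respectively,
$$\|f\|_{B^u_{2,\infty}}^2:=\sup_{t>0}\,(1+t)^{2u}\int_{|\xi|>t}|\hat f|^2\,d\xi
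\qquad\text{and}\qquad
\|f\|_{H^u}^2:=\int\langle\xi\rangle^{2u}|\hat f|^2\,d\xi$$
are finite.

These are the norms used by HMSV. Letting $t\downarrow0$ shows that $\|f\|\le\|f\|_{B^u_{2,\infty}}$. Hence
$$\int_{\langle\xi\rangle>t}|\hat f|^2\,d\xi\le\|f\|^2_{B^u_{2,\infty}}\min(1,t^{-2u})\qquad\text{for all }t>0.\tag{5}$$

### 3.2. Rates Under Power-Type Decay

Suppose that, for some $a>0$,
$$|\hat\gamma(\xi)|\asymp\langle\xi\rangle^{-a},\qquad\xi\in\mathbb R^d.\tag{6}$$
Set
$$h:=\beta^{s/(s+a)}\in(0,1],\qquad k:=\min(2s,\,d/2).$$

**LEMMA 3** (Kernel bounds). *Under Assumption 1 and condition (6), for all $\xi\neq0$,*
$$1-K(\xi)\lesssim(h\langle\xi\rangle)^{s+a}\qquad\text{and}\qquad K(\xi)\lesssim|h\xi|^{-2a-k}.$$

**Proof.** The first bound follows from (4) and (6), since $\beta^s=h^{s+a}$.

For the second, we may assume $y:=|h\xi|\ge1$, because $K\le1$. Put $t=\beta|\xi|=h^{a/s}y$. Since $\Phi$ is nonincreasing, $\Phi(t)^2t^d\le d\int_0^\infty\Phi(r)^2r^{d-1}dr$, so that $\Phi(t)\lesssim t^{-d/2}$. Together with (1a), this gives
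$$\frac{K}{q^2}\le\frac{\Phi(t)}{(1-\Phi(t))^2}\lesssim\max(t^{-2s},t^{-k})\le h^{-2a}y^{-k}.$$
The last step uses $k\le2s$ and $h\le1\le y$. It remains to multiply by $q^2\lesssim h^{2a}y^{-2a}$. □

**THEOREM 4** (Approximation rate). *Under Assumption 1 and condition (6),*
$$\|(1-K)\hat f\|\lesssim h^u\,\|f\|_{B^u_{2,\infty}}\quad\text{if }0<u<s+a,\qquad
\|(1-K)\hat f\|\lesssim h^u\,\|f\|_{H^u}\quad\text{if }u=s+a.$$

**Proof.** For $u=s+a$, multiply the first bound of Lemma 3 by $|\hat f|$ and take norms. For $u<s+a$, the same bound shows that $1-K(\xi)>\lambda$ forces $\langle\xi\rangle\gtrsim\lambda^{1/(s+a)}/h$. As $0\le1-K\le1$, inequality (5) gives
$$\|(1-K)\hat f\|^2=\int_0^12\lambda\int_{1-K>\lambda}|\hat f|^2\,d\xi\,d\lambda
\lesssim h^{2u}\|f\|^2_{B^u_{2,\infty}}\int_0^1\lambda^{1-\frac{2u}{s+a}}\,d\lambda .\tag{7}$$
The last integral is finite because $u<s+a$. □

**PROPOSITION 5** (Variance). *Under Assumption 1 and condition (6), if $4s>d-2a$, then $V\lesssim n^{-1}h^{-2a-d}$.*

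**Proof.** Substitute $\eta=h\xi$ in (3). Using $1/q\lesssim h^{-a}\langle\eta\rangle^a$, $K\le1$, and Lemma 3, we get
$$V\lesssim\frac1{nh^{2a+d}}\int\langle\eta\rangle^{2a}\min\big(1,|\eta|^{-4a-2k}\big)\,d\eta .$$
The integral is finite because $2a+2k=2a+\min(4s,d)>d$. □

The main theorem follows.

**THEOREM 6** (Convergence rate). *Let Assumption 1 and condition (6) hold, with $4s>d-2a$. Let either $f\in B^u_{2,\infty}$ with $0<u<s+a$, or $f\in H^u$ with $u=s+a$. If $\beta\asymp n^{-\frac{s+a}{2su+s(d+2a)}}$, then*
$$\mathrm E\|f_{\beta,n}-f\|^2=O\Big(n^{-\frac{u}{u+a+d/2}}\Big)\qquad\text{as }n\to\infty,$$
*uniformly over densities in a bounded subset of the space in question.*

**Proof.** By (3), Theorem 4, and Proposition 5, the risk is $O(h^{2u}+n^{-1}h^{-2a-d})$. The choice of $\beta$ means that $h\asymp n^{-1/(2u+2a+d)}$, and both terms then have the stated order. □

The only case of Theorem 16 of HMSV not covered by Theorem 6 is $4s=d-2a$. There the claimed rate fails for every admissible density.

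**PROPOSITION 7** (Critical dimension). *Let Assumption 1 and condition (6) hold, with $4s=d-2a$. Then $V\asymp n^{-1}h^{-2a-d}\ln(1/h)$ for all sufficiently small $\beta$. Consequently, for $f$ and $\beta$ as in Theorem 6, the risk is of exact order*
$$n^{-\frac{u}{u+a+d/2}}\,\ln n .$$

This case does occur under the assumptions of HMSV. Take $d=8$, a Gaussian density $f$, the Cauchy mollifier $\Phi(t)=2^{-t}$, and the multivariate Laplace error $\hat\gamma(\xi)=(1+2\pi^2|\xi|^2)^{-1}$. Then $s=1$ and $a=2$. The gap in the original proof lies in Lemma A.6 of HMSV, where the second of three integrals is extended to infinity and diverges when $4s=d-2a$.

On the other hand, the smoothness hypothesis at the endpoint can be weakened.

**PROPOSITION 8** (Besov endpoint). *For $u=s+a$, Theorems 4 and 6 and Proposition 7 remain true with $B^u_{2,\infty}$ in place of $H^u$.*

Thus $f\in H^{s+a}$ is not necessary for a bias of order $\beta^s$, contrary to the last assertion of Theorem 12 of HMSV. For example, take $d=s=1$ and $a=1/2$. The density $e^{-|x|}/2$ lies in $B^{3/2}_{2,\infty}$ but not in $H^{3/2}$.

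### 3.3. Rates Under Exponential Decay

Suppose now that, for some $a,\kappa>0$,
$$|\hat\gamma(\xi)|^2\asymp\exp(-\kappa|\xi|^a),\qquad\xi\in\mathbb R^d.\tag{8}$$

**THEOREM 9** (Logarithmic rate). *Let Assumption 1 and condition (8) hold, and let $f\in B^u_{2,\infty}$ with $u>0$. If $\beta=n^{-b}$ with $0<b<1/(2s)$, then*
$$\mathrm E\|f_{\beta,n}-f\|^2=O\big((\ln n)^{-2u/a}\big)\qquad\text{as }n\to\infty .$$

**Proof.** Define $R$ by $\exp(-\kappa R^a)=\beta^s$, so that $R\asymp(\ln n)^{1/a}$. For $|\xi|\le R$, (4) and (8) give
$$1-K\lesssim R^s\exp(-\kappa R^a/2)\lesssim R^{-u}.$$
Using $1-K\le1$ and (5) for $|\xi|>R$, we obtain $\|(1-K)\hat f\|\lesssim R^{-u}\|f\|_{B^u_{2,\infty}}$.

Fix $\delta\in(0,1]$ with $2sb(1+\delta)<1$. For $|\xi|\le1$, we have $K/q\lesssim1$. For $|\xi|>1$, we have $p\ge1-\Phi(\beta)\gtrsim\beta^s$, and therefore
$$\frac Kq\le\frac{q}{q^2+p^2}\le\frac{q^\delta}{p^{1+\delta}}\lesssim\beta^{-s(1+\delta)}q^\delta .$$
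Since $q^{2\delta}$ is integrable, $V\lesssim n^{2sb(1+\delta)-1}$. This is negligible against the logarithmic rate, and (3) concludes the proof. □

The threshold $1/(2s)$ cannot be raised.

**PROPOSITION 10** (Divergence). *Let Assumption 1 and condition (8) hold. If $\beta=n^{-b}$ with $b>1/(2s)$, then $\mathrm E\|f_{\beta,n}-f\|^2\to\infty$ for every density $f\in L^2(\mathbb R^d)$.*

This applies to the choice $b=1$, $s>1/2$ in Theorem 19 of HMSV.

## 4. COMPARISON WITH EARLIER PROOFS

### 4.1. The Bias

HMSV first study an auxiliary estimator, called modified mollification. They locate the crossing point of two curves (Lemma A.3) and bound the bias on Sobolev balls (Lemma A.2 and Proposition A.5). They pass to Besov spaces by a split Stieltjes integral with an auxiliary exponent (Theorem 11). They then return to the actual estimator through a separate approximation bound for the mollifier (Lemma A.4 and Theorem 12). This route also gives converse results and results on the auxiliary estimator, which we do not address.

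KMP (Lemma 4) avoid the auxiliary estimator. They choose a frequency threshold below which $p\le q/2$, prove $|1-K|\lesssim p/q$ there, sum over dyadic blocks, and estimate the high frequencies separately. The comparison of $1-K$ with $p/q$ is therefore theirs. We observe in (4) that it holds at all frequencies. As a result, the single integral (7) replaces the threshold, the dyadic sum, and the high-frequency estimate, and the Sobolev endpoint is immediate.

### 4.2. The Variance

HMSV (Lemma A.6) integrate the squared filter over three frequency ranges and compare the resulting powers of $\beta$. KMP (Lemma 5) use the same three ranges to bound its supremum. In Lemma 3, monotonicity converts (1b) into pointwise decay of $\Phi$. The rescaled kernel is then dominated by one function that does not depend on $\beta$, and the variance bound is a change of variables.

### 4.3. Other Sources

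The scale $1/h$ appears in both HMSV and KMP. Formula (3) is the classical Fourier expression of the risk, going back to Watson and Leadbetter (1963) for direct observations. The equality in (7) is the layer-cake formula. Its use here follows the description of regularization errors by spectral tails in Neubauer (1997) and Hohage and Weidling (2017). The bound $\Phi(t)\lesssim t^{-d/2}$ is the standard estimate for radially nonincreasing functions (see, e.g., Berestycki and Lions, 1983).

The bias estimate in Theorem 9 follows the idea of Lemma 8 of KMP. The inequality $1-K\le p+p^2/q^2$, a form of which underlies Proposition 8, is used by Karamehmedović, Maréchal, Carøe, and Baalbaki (2025) to obtain pointwise rates.

## 5. CONCLUSION

For ordinary smooth errors, the rate of the mollification estimator follows from two pointwise bounds on its kernel. The conditions $u<s+a$ and $4s>d-2a$ each express the convergence of one elementary integral. The first boundary, $u=s+a$, can be included at no cost. At the second, $4s=d-2a$, the prescribed parameter loses a logarithmic factor. For supersmooth errors, the choice $\beta=n^{-b}$ gives the logarithmic rate when $0<b<1/(2s)$ and a divergent risk when $b>1/(2s)$.

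## APPENDIX A. Proofs of Propositions 7, 8, and 10

**Proof of Proposition 7.** Let $t_0=(2C_\Phi)^{-1/s}<1$, so that $\Phi\ge1/2$ on $[0,t_0]$. For small $\beta$, consider the annulus $1/h\le|\xi|\le t_0/\beta$. There, (1a) and (6) give $p/q\asymp|h\xi|^{s+a}\ge1$, and hence
$$K=\frac{1-p}{1+(p/q)^2}\asymp|h\xi|^{-2s-2a}.$$
Since $4s+2a=d$, it follows that $K^2/q^2\asymp h^{-2a-d}|\xi|^{-d}$. Moreover, $1-|\hat g|^2\ge1-q^2\ge1/2$ on the annulus when $\beta$ is small. The ratio of its radii is $t_0h^{-a/s}$, so its contribution to $nV$ is of exact order $h^{-2a-d}\ln(1/h)$.

The ball $|\xi|<1/h$ contributes $O(h^{-2a-d})$, because $K\le1$. For $|\xi|>t_0/\beta$, we have $p\ge1-\Phi(t_0)>0$, and so $K/q\lesssim\beta^a\Phi(\beta|\xi|)$. By (1b), this region contributes
$$O(\beta^{2a-d})=O(\beta^{-4s})=O(h^{-2a-d}).$$
This proves the estimate of $V$. The order of the risk follows from (3) and Theorem 4, which imposes no condition on $d$. □

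**Proof of Proposition 8.** It suffices to prove the bias bound. Let $u=s+a$ and $M=\|f\|_{B^u_{2,\infty}}$, and note that $h^u=\beta^s$. By (4), $1-K\le p+w$, where $w=p^2/(q^2+p^2)$.

We have $0\le w\le1$ and $w\le(p/q)^2\lesssim(h\langle\xi\rangle)^{2u}$. The computation (7), with $w$ in place of $1-K$ and $2u$ in place of $s+a$, gives $\|w\hat f\|\lesssim h^uM$.

Next, $\|p\hat f\|\lesssim\beta^s\|f\|_{H^s}$, and (5) yields
$$\|f\|_{H^s}^2=\int_0^\infty2s\,t^{2s-1}\int_{\langle\xi\rangle>t}|\hat f|^2\,d\xi\,dt\le\Big(1+\frac sa\Big)M^2 .$$
Adding the two bounds gives $\|(1-K)\hat f\|\lesssim h^uM$. □

**Proof of Proposition 10.** Choose $1/(2b)<\sigma<\sigma'<s$ and put $L=\ln(1/\beta)$. On the annulus $\sigma L\le\kappa|\xi|^a/2\le\sigma'L$, we have
$$\beta^{\sigma'}\lesssim q\lesssim\beta^{\sigma},\qquad p\lesssim\beta^sL^{s/a}.$$
Thus $p/q\to0$ and $|\hat g|\le q\to0$, uniformly on the annulus. For large $n$, (4) gives $K\ge1/2$ there, and also $1-|\hat g|^2\ge1/2$. The volume of the annulus tends to infinity. By (3), the risk is therefore at least
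$$V\gtrsim n^{-1}\beta^{-2\sigma}=n^{2b\sigma-1}\longrightarrow\infty .\qquad\square$$
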